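# The Prior Implied by Weight-localized Predictive Recursion: Synchronization and a Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When predictive recursion (PR) is fed its own predictions it converges, and the law of the limit serves as a prior or posterior for the mixing density. We ask what this law is for PRx, the weight-localized extension of PR to density regression. With a fixed bandwidth it has no covariate effects: after any data, the iterates converge almost surely in total variation to a mixing density that does not depend on the covariate. We then let the bandwidth shrink like $n^{-a}$, $0<a<1/p$, where $p$ is the number of covariates. For step exponent $\gamma\in(1/2,1]$ there is a sharp threshold $a^*=(1-\gamma)/\{2+(1-\gamma)p\}$. If $a\le a^*$, the covariates are still forgotten. If $a>a^*$, the prior has full support, and the posterior is consistent at every positive continuous mixing density that is Lipschitz in the covariate. We assume a smooth identifiable mixture kernel on a compact parameter set, satisfying a moment condition and an envelope condition. Shrinking bandwidths also require a positive Lipschitz design density and reflection at the boundary. The Gaussian kernel with a uniform initial guess violates the envelope condition but is also covered, except that for $0<a\le a^*$ forgetting is proved only along a subsequence.

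## 1 Introduction

Predictive recursion (PR; Newton et al., 1998; Newton, 2002) estimates the mixing density of a kernel mixture in one pass through the data. As an estimator it is consistent (Tokdar et al., 2009). As a rule for prediction it is quasi-Bayesian (Fortini and Petrone, 2020): if each new observation is drawn from the current fit, the iterates converge, and the law of their limit plays the part of a prior. Starting the same simulation from a fit to real data gives a posterior. Fong et al. (2023) call this predictive resampling.

For outcomes paired with covariates, Lin and Tokdar (2026a) proposed PRx. It runs one recursion at each covariate value $x$ and gives more weight to observations near $x$. They present it as a predictive Bayes alternative to dependent Dirichlet process mixtures (MacEachern, 1999), and they form Bayes factors from its likelihood score, the PRMLx. This raises a question that does not appear to have been asked: *what prior on regressions does PRx imply?*

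Existing theory does not say whether there is one. Predictive rules are usually built to be martingales (Berti et al., 2004), as are the conditional copula updates of Fong et al. (2023) and the moment updates of Liu et al. (2026). Battiston and Cappello (2025) allow summable departures from this property. Hilbert (2026) and Christensen et al. (2026) prove weak convergence for kernel density rules without covariates. PRx is not a martingale, because the recursion at $x$ learns from outcomes generated by the recursions at other points.

We show that this interaction erases the regression. With the fixed bandwidth of Lin and Tokdar, predictive resampling converges in total variation to a limit that is free of $x$, whatever the data and the bandwidth. The natural remedy is to use bandwidth $i^{-a}$ at step $i$. It works exactly when $a$ exceeds a threshold $a^*$, which equals $1/(p+6)$ for their step exponent $2/3$. Above the threshold PRx defines a prior with full support, and its posterior is consistent at regular truths. At or below the threshold, the posterior gives probability zero to any covariate effect.

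These results assume a smooth identifiable mixture kernel on a compact parameter set, with the moment and envelope conditions of Section 5. For $a>0$ they also assume a regular design and a boundary correction (Section 3). The Gaussian kernel with a uniform initial guess needs a separate argument. For it we prove everything except convergence when $0<a\le a^*$, where we obtain forgetting along a subsequence.

The closest earlier results concern synchronization of interacting urns (Dai Pra et al., 2014; Aletti et al., 2017). There, finitely many binary processes interact linearly, and a weighted average of them is a martingale. Nonlinear reinforcement can prevent synchronization (Crimaldi et al., 2020). PRx has a continuum of sites and a nonlinear update. Its sites also see each other only through their mixtures, so recovering agreement of the mixing densities is an ill-posed problem. We replace the martingale by a weighted geometric mean over $x$, which increases up to convergent errors. A duality argument then passes from the mixtures to the mixing densities.

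## 2 The Predictive Recursion Algorithm as a Predictive Rule

Let $\mu$ be a probability measure on a compact box $\Theta\subset\mathbb R^s$, and let $\phi(y|\theta)$ be a density in $y$ with respect to a measure $\nu$. Unmixed parameters are held fixed and suppressed. Given an initial $\mu$-density $f_0$ and weights $v_i$, PR computes

$$
m_{i-1}(y)=\int\phi(y|\theta)f_{i-1}(\theta)\mu(d\theta),\qquad f_i(\theta)=f_{i-1}(\theta)\Big\{1-v_i+v_i\frac{\phi(y_i|\theta)}{m_{i-1}(y_i)}\Big\}.\tag{1}
$$

If $y_i$ is drawn from $m_{i-1}$, the ratio $\phi(y_i|\theta)/m_{i-1}(y_i)$ has conditional mean one. So $f_i(\theta)$ is a martingale, and the posterior obtained from its limit is centered at the current estimate. This is the property that localization removes.

## 3 Methodology

Covariates lie in $\mathcal X=[0,1]^p$ and have law $q$. Let $\mathbb F$ be the set of conditional $\mu$-densities $g(\theta|x)$, with the distance $\|g-g'\|=\iint|g-g'|\,d\mu\,dq$. Let $\mathbb F_0$ be the closed subset of those that are $q$-almost everywhere free of $x$. Write $m^g(y|x)=\int\phi(y|\theta)g(\theta|x)\mu(d\theta)$, and write $m_\mu$ for $m^g$ when $g\equiv1$.

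Fix $\gamma\in(1/2,1]$ and a positive continuous $f_0\in\mathbb F$. Taking $f_0\equiv1$ makes $\mu$ the initial guess. For localization kernels $k_i$, put

$$
\beta_i(x)=k_i(x,x_i),\qquad S_i=\beta_1+\dots+\beta_i,\qquad v_i=\beta_i\,h(S_i),\qquad h(z)=(1+z)^{-\gamma}.
$$

With $m_i=m^{f_i}$, the PRx recursion is

$$
f_i(\theta|x)=f_{i-1}(\theta|x)\Big\{1-v_i(x)+v_i(x)\frac{\phi(y_i|\theta)}{m_{i-1}(y_i|x)}\Big\}.\tag{2}
$$

Let $\kappa(z)=\exp(-\sum_jb_jz_j^2)$ and $\ell_i=i^{-a}$. We work throughout in one of two settings.

*Fixed bandwidth* ($a=0$). Here $k_i(x,x')=\kappa(x-x')$ with $b_j\ge0$, and $q$ is arbitrary. This is the algorithm of Lin and Tokdar.

*Shrinking bandwidth* ($0<a<1/p$). Here $b_j>0$ and $q$ has a positive Lipschitz density. As in recursive kernel regression (Révész, 1977), step $i$ has its own bandwidth $\ell_i$. We reflect the kernel at the boundary:

$$
k_i(x,x')=\prod_{j=1}^p\tfrac12\Big\{\exp(-b_jz_j^2/\ell_i^2)+\exp(-b_j\check z_j^2/\ell_i^2)\Big\}.\tag{3}
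$$

Here $z=x-x'$ and $\check z=\min(x+x',\,2-x-x')$, coordinate by coordinate.

Given $n_0\ge0$ observed pairs, predictive resampling continues (2) for $i>n_0$ with

$$
x_i\sim q\ \text{ independently of the past},\qquad y_i\sim m_{i-1}(\cdot|x_i).\tag{4}
$$

When $f_i$ converges in $\mathbb F$, we write $\Pi_{n_0}$ for the law of its limit. Thus $\Pi_0$ is the implied prior and $\Pi_n$ is the posterior after $n$ observations. The threshold is

$$
a^*=\frac{1-\gamma}{2+(1-\gamma)p}.\tag{5}
$$

## 4 Scope of the Results: Some Examples

### 4.1 The PRMLx as a Marginal Likelihood

The PRMLx, $\prod_{i\le n}m_{i-1}(y_i|x_i)$, is the exact density of the outcomes given the covariates under (4). Take a Gaussian location kernel, a uniform initial guess and a fixed bandwidth. By Corollary 1 below, this model is asymptotically exchangeable, with outcomes independent of covariates. So a ratio of PRMLx values at two fixed bandwidths compares two models in which covariate effects are transient.

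### 4.2 Multiple Testing with Covariates

Lin and Tokdar (2026a,b) use a Gaussian kernel with $\mu$ a mixture of an atom at zero and a uniform distribution on an interval. The null proportion is then $\mu(\{0\})f(0|x)$. This functional is discontinuous in the weak topology, but it is controlled by total variation. With a fixed bandwidth, Theorem 2 shows that its posterior draws are constant in $x$.

Theorems 1 and 2 hold for every data set. They therefore still apply when the bandwidth and the unmixed parameters have been tuned on the data. When $a=0$, $q$ may also be the empirical law of the covariates.

### 4.3 Choosing the Bandwidth Exponent

Since $\gamma>1/2$, we always have $a^*<1/(p+4)$. The classical schedule $\ell_i=i^{-1/(p+4)}$ is therefore above the threshold for every admissible $\gamma$.

## 5 Convergence and Consistency Results

We use the following assumptions.

1. The kernel $\phi(y|\theta)$ is positive and $s$ times continuously differentiable in $\theta$. Let $\bar\phi(y)$ be the largest absolute value on $\Theta$ of $\phi(y|\cdot)$ and its derivatives up to order $s$. With $R(y)=\bar\phi(y)/\min_\theta\phi(y|\theta)$, we have $B:=\int R^2\bar\phi\,d\nu<\infty$.
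2. The map $F\mapsto\int\phi(\cdot|\theta)F(d\theta)$ is injective on probability measures on the support of $\mu$.
3. One of the following holds.
   - (a) There is an $M$ such that $\phi(y|\theta)\le Mm_\mu(y)$ for all $y$ and all $\theta$ in the support of $\mu$.
   - (b) $\Theta$ is an interval, $\phi(\cdot|\theta)$ is the $N(\theta,\sigma^2)$ density, and $\mu$ is at least a positive multiple of Lebesgue measure on $\Theta$.

The envelope condition 3(a) holds whenever $\mu$ has finite support, and so for any implementation on a grid. It holds for every $\mu$ if likelihood ratios are bounded, as for Student and logistic location kernels. It also holds for a one-parameter natural exponential family if $\mu$ charges both endpoints of $\Theta$. Condition 3(b) implies assumptions 1 and 2. Assumption 1 is in force throughout.

We write $c,C$ for positive constants that do not depend on time indices or on the density $g$. We put $\langle u,u'\rangle=\int uu'\,d\mu$ and $d_H^2(m,m')=\int(\sqrt m-\sqrt{m'})^2d\nu$.

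### 5.1 The Weights and the Drift

Define

$$
T_i=\sum_{j\le i}\ell_j^p,\qquad w_i=\ell_i^pT_i^{-\gamma},\qquad t_N=\sum_{i\le N}w_i,\qquad \tau_N=\sum_{i\le N}w_i\ell_i^2 .
$$

Then $w_i\le1$ and $w_i\asymp i^{\alpha-1}$, where $\alpha=(1-\gamma)(1-ap)\ge0$. So $t_N\to\infty$ always, while $\tau_N\to\infty$ if and only if $a\le a^*$. Also put

$$
\bar\beta_i(x)=\int k_i(x,x')q(dx'),\qquad \bar S_i=\sum_{j\le i}\bar\beta_j,\qquad \rho_i=\frac{1+\bar S_i}{T_i},\qquad\rho_0=\rho_1 .
$$

Let $Q_i(dx,dx')=\ell_i^{-p}k_i(x,x')q(dx)q(dx')$, which is a symmetric measure.

**Lemma 1.** *We have $c\le\rho_i\le C$ and $\sum_i\sup_x|\log(\rho_i/\rho_{i-1})|<\infty$. The marginals of $Q_i$ lie between $cq$ and $Cq$. Moreover $Q_1\ge c\,q\times q$ and $\int|x-x'|^2dQ_i\le C\ell_i^2$.*

Lemmas 1, 2 and 4 are proved in the Appendix.

To treat real and simulated data together, let $y_i$ be drawn from $\pi_{i-1}(\cdot|x_i)$. At each step $\pi_{i-1}$ is either $m_{i-1}$ or a fixed true mixture $m^*$. Put $r_i(y;x,x')=\pi_{i-1}(y|x')/m_{i-1}(y|x)$, so that $r_i\le R$. The drift of $\log f_i$ is

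$$
\Delta_i(\theta,x)=\frac{w_i}{\rho_i(x)^\gamma}\iint\ell_i^{-p}k_i(x,x')\,\phi(y|\theta)(r_i-1)\,\nu(dy)\,q(dx').\tag{6}
$$

Define the remainder $U_n$ by

$$
\log f_n=\log f_0+\sum_{i\le n}\Delta_i+U_n.\tag{7}
$$

Let $\eta_n(x)=\sup_{i,j\ge n}\sup_\theta|U_i(\theta,x)-U_j(\theta,x)|$ and $\bar\eta_n=\int\eta_n\,dq$.

**Lemma 2.** *We have $\mathbb E\bar\eta_n\le C(1+T_n)^{1/2-\gamma}$, with the same $C$ for all choices of the $\pi_i$. Hence $\bar\eta_n\downarrow0$ almost surely. If the first $n_0$ pairs are fixed at arbitrary values, this remains true for $n\ge n_0$, with $C$ depending on $n_0$.*

The rest of the analysis is almost entirely pathwise. Let $\psi(r)=r+1/r-2=(r-1)^2/r$. For positive $u,u',r$,

$$
|u-u'|\,|r-1|\le2(u\vee u')\psi(r)+(\sqrt u-\sqrt{u'})^2,\qquad(\sqrt u-\sqrt{u'})^2\le u\,\psi(u'/u).\tag{8}
$$

The first inequality follows from $|r-1|\le\psi+\sqrt\psi$ and $|u-u'|\le2\sqrt{u\vee u'}\,|\sqrt u-\sqrt{u'}|$. The second follows from $u\psi(u'/u)=(u-u')^2/u'$. For two mixtures $m,m'$ we have $|m-m'|^2=mm'\psi(m'/m)$ and $mm'/m_\mu\le R\bar\phi$. Cauchy–Schwarz then gives

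$$
\Big(\int|m-m'|\,d\nu\Big)^2\le B\int m_\mu\,\psi(m'/m)\,d\nu.\tag{9}
$$

We measure local disagreement at step $i$ by

$$
E_i=\frac12\iint m_\mu\psi(r_i)\,d\nu\,dQ_i,\qquad H_i=\frac12\int d_H^2\{\pi_{i-1}(\cdot|x'),m_{i-1}(\cdot|x)\}\,dQ_i .
$$

For a positive continuous $g\in\mathbb F$, define

$$
D_n(g)=\int\langle g,\log(g/f_n)\rangle\,dq,\qquad A_i(g)=\iint m^g(y|x)(r_i-1)\,d\nu\,dQ_i,
$$

$$
\mathcal H_i(g)=\frac12\int d_H^2\{m^g(\cdot|x),m^g(\cdot|x')\}\,dQ_i .
$$

The next lemma is a pathwise form of the Kullback–Leibler telescoping used by Tokdar et al. (2009). It allows $g$ to depend on the future.

**Lemma 3.** *For all $n<N$ and all positive continuous $g\in\mathbb F$, with sums over $n<i\le N$,*

$$
D_N(g)+\sum w_iA_i(g)^+\le C\Big\{D_n(g)+\bar\eta_n+\sum w_iA_i(g)^-\Big\},\tag{10}
$$

$$
D_n(g)\le C\Big\{D_N(g)+\bar\eta_n+\sum w_iA_i(g)^+\Big\}.\tag{11}
$$

*Proof.* We may assume $\bar\eta_n<\infty$. For $i\ge n$ put

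$$
\Phi_i=\langle g,\log(g/f_i)+U_i-U_n\rangle+\eta_n\ge0,\qquad Z_i=\int\rho_i^\gamma\Phi_i\,dq.
$$

Then $cD_i(g)\le Z_i\le C\{D_i(g)+\bar\eta_n\}$. By (7), $\Phi_{i-1}-\Phi_i=\langle g,\Delta_i\rangle$, so $\int\rho_i^\gamma\Phi_{i-1}dq=Z_i+w_iA_i(g)$.

Let $\epsilon_i=\sup_x|\log(\rho_i/\rho_{i-1})|$. The last integral lies between $e^{-\epsilon_i}Z_{i-1}$ and $e^{\epsilon_i}Z_{i-1}$. Hence

$$
Z_i+w_iA_i(g)^+\le e^{\epsilon_i}Z_{i-1}+w_iA_i(g)^-,\qquad Z_{i-1}\le e^{\epsilon_i}\{Z_i+w_iA_i(g)^+\}.
$$

Iterate these inequalities and use $\sum\epsilon_i<\infty$. ∎

We also need to compare bandwidths, in the manner of Bourgain et al. (2001).

**Lemma 4.** *(i) If $\Psi$ is a continuous map from $\mathcal X$ to a normed space and $i\le N$, then*

$$
\int\|\Psi(x)-\Psi(x')\|^2dQ_i\le C(\ell_i/\ell_N)^2\int\|\Psi(x)-\Psi(x')\|^2dQ_N .
$$

*(ii) Let $a>0$. For each $N$ there is a Markov averaging in $x$, written $g\mapsto\tilde g$, that preserves Lebesgue measure and continuity and has the following property. For all positive continuous $g\in\mathbb F$ and all $i$,*

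$$
\int d_H^2(m^g,m^{\tilde g})\,dq\le C\mathcal H_N(g),\qquad\mathcal H_i(\tilde g)\le C(\ell_i/\ell_N)^2\mathcal H_N(g).
$$

### 5.2 Synchronization

Let $V_n=\iiint|m_n(y|x)-m_n(y|x')|\,\nu(dy)q(dx)q(dx')$ be the size of the covariate effect at step $n$.

**Theorem 1.** *Suppose assumption 1 holds and $a\le a^*$. Under predictive resampling from any data, almost surely $\sum_iw_i\ell_i^2V_{i-1}^2<\infty$, and hence $\liminf V_n=0$. If $a=0$, then $V_n\to0$ almost surely.*

*Proof.* Under (4), exchanging $x$ and $x'$ turns $r_i$ into $1/r_i$. Put $u=m^g(y|x)$ and $u'=m^g(y|x')$. The symmetry of $Q_i$ gives

$$
A_i(g)=\frac12\iint\{u(r_i-1)+u'(1/r_i-1)\}\,d\nu\,dQ_i.\tag{12}
$$

Since $ur+u'/r\ge2\sqrt{uu'}$, it follows that

$$
A_i(1)=E_i,\qquad A_i(g)\ge-\mathcal H_i(g).\tag{13}
$$

This is the inequality behind the Donsker–Varadhan (1975) formula for reversible chains. Apply (10) with $g\equiv1$ and $n=n_0$ to obtain

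$$
\sum_iw_iE_i<\infty\quad\text{almost surely, for every }a.\tag{14}
$$

Next use Lemma 4(i) with $i=1$ and $\Psi(x)=m_{N-1}(\cdot|x)\in L^1(\nu)$. Together with (9) and $Q_1\ge c\,q\times q$, it gives $V_{N-1}^2\le CE_N/\ell_N^2$. This proves that the series converges. Since $\tau_N\to\infty$, we get $\liminf V_n=0$.

If $a=0$, then $S_i\ge ci$, so $|V_i-V_{i-1}|\le4\sup_xv_i(x)\le Cw_i$. Suppose $V_n>2\epsilon$, and let $N$ be the first later index with $V_N\le\epsilon$. Then $\sum_{n<i\le N}w_i\ge\epsilon/C$, so $\sum_{i>n}w_iV_{i-1}^2\ge\epsilon^3/C$. This is impossible for large $n$. ∎

### 5.3 Existence of the Prior and Posterior

Close mixtures need not have mixing densities that are close in total variation. However, (6) and (7) express $\log f_n$, up to a convergent remainder, as an integral against $\phi$. Its pairing with a difference of mixing densities can therefore be bounded through their mixtures. Similar pairings appear in convergence proofs for Landweber iteration (Hanke et al., 1995).

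**Lemma 5.** *Suppose assumptions 1–3 hold. Fix a path with $\sum w_iE_i<\infty$ and $\bar\eta_n\to0$. There is a subsequence of indices $N$ along which $t_NH_N\to0$ and the following holds. If $g_N\in\mathbb F$ and $G_N=\int d_H^2(m_{N-1},m^{g_N})\,dq$ satisfy $t_NG_N\to0$, then for every continuous $u$ on $\Theta\times\mathcal X$,*

$$
\int\big|\langle f_{N-1}-g_N,\ \log f_{N-1}-u\rangle\big|\,dq\to0 .
$$

*Proof.* Put

$$
P_{i,N}=\iint|m_{N-1}(y|x)-m^{g_N}(y|x)|\,|r_i-1|\,d\nu\,dQ_i .
$$

We first choose a subsequence, not depending on $g_N$, along which $t_NH_N\to0$ and

$$
\limsup_N\sum_{j<i<N}w_iP_{i,N}\le C\sum_{i>j}w_iE_i\quad\text{for every }j.\tag{15}
$$

*Under 3(a).* By the Abel–Dini theorem, $\sum w_N/t_N=\infty$. So $t_NE_N\to0$ along a subsequence. By (8), $H_N\le ME_N$ and $P_{i,N}\le C(E_i+G_N)$. Both claims follow.

*Under 3(b).* For integers $k\ge1$ let $\mathcal Y_k=\{|y|\le c_1k\}$. Take $c_1$ so large that $\int_{\mathcal Y_k^c}R\bar\phi\,d\nu\le Ce^{-2k^2}$. On $\mathcal Y_k$ we have $R\le e^{c_2k}$ for some $c_2$. We also have $\phi(y|\theta)\le Ck\,m_\mu(y)$ there. Indeed, $\log\phi(y|\cdot)$ varies by at most $C$ within distance $1/k$ of $\theta$, and this neighborhood has $\mu$-mass at least $c/k$.

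Fix an integer $J>c_2+1$. For $k>J$, let $\Gamma_k$ be the sum of $w_iE_i$ over the indices with $e^{(k-J)^2}<t_i\le e^{k^2}$. Then $\sum_k\Gamma_k<\infty$, so $k\Gamma_k\to0$ along a subsequence.

The indices with $e^{(k-1)^2}<t_i\le e^{k^2}$ have total weight at least $e^{k^2}/2$. For each $k$ in the subsequence we can therefore choose one of them, $N$, with $E_N\le2\Gamma_ke^{-k^2}$. By (8), $H_N\le CkE_N+Ce^{-2k^2}$. Hence $t_NH_N\to0$.

Now split $\sum_{i<N}w_iP_{i,N}$ into three parts.

- Outcomes outside $\mathcal Y_k$ contribute at most $Ct_Ne^{-2k^2}\to0$.
- Outcomes in $\mathcal Y_k$ and indices with $t_i>e^{(k-J)^2}$ contribute at most $Ck\Gamma_k+Ct_NG_N\to0$, by (8).
- For the rest, note that any mixtures $m,m'$ satisfy $|m-m'|\,|r_i-1|\le2R\,|\sqrt m-\sqrt{m'}|\,\{m_\mu\psi(r_i)\}^{1/2}$. By Cauchy–Schwarz, the contribution is at most
$$
Ce^{c_2k}\Big\{G_N\,e^{(k-J)^2}\sum_iw_iE_i\Big\}^{1/2}.
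$$
Eventually $G_N\le1/t_N\le e^{-(k-1)^2}$, so this tends to zero by the choice of $J$.

This proves (15) in both cases.

*Conclusion.* For fixed $j$ and $N>j$, (6) and (7) bound the integral in the lemma by

$$
\int|\langle f_{N-1}-g_N,\log f_j-u\rangle|\,dq+2\bar\eta_j+C\sum_{j<i<N}w_iP_{i,N}.
$$

The map in assumption 2 is a continuous injection from a weakly compact set into the Hellinger metric, so its inverse is uniformly continuous. The functions $\log f_j(\cdot|x)-u(\cdot,x)$, $x\in\mathcal X$, are uniformly bounded and equicontinuous. Since $G_N\to0$, Markov's inequality shows that the first term tends to zero. Apply (15) and let $j\to\infty$. ∎

**Theorem 2.** *Suppose assumptions 1–3 hold, with 3(a) if $0<a\le a^*$. Under predictive resampling from any data there is a random $f_\infty\in\mathbb F$ such that $\|f_n-f_\infty\|\to0$ almost surely. If $a\le a^*$, and in particular for every fixed bandwidth, then $f_\infty\in\mathbb F_0$ almost surely.*

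*Proof.* Fix a path on which (14) holds and $\bar\eta_n\to0$. For $N>n_0$ we have $H_N=\mathcal H_N(f_{N-1})$. We show that $(f_n)$ is Cauchy.

*The cases $a=0$ and $a>a^*$.* Take $N$ along the subsequence of Lemma 5. If $a=0$, let $g_N=\int f_{N-1}(\cdot|x)q(dx)$ and $\lambda=q$. If $a>a^*$, let $g_N$ be the average of $f_{N-1}$ from Lemma 4(ii), and let $\lambda$ be Lebesgue measure. In both cases

$$
G_N\le CH_N,\qquad\sum_{i\ge N}w_i\mathcal H_i(g_N)\le Ct_NH_N .
$$

For $a=0$, this follows from convexity of $d_H^2$, the bound $Q_N\ge c\,q\times q$, and $\mathcal H_i(g_N)=0$. For $a>a^*$, it follows from Lemma 4(ii) and $\ell_N^{-2}\sum_{i\ge N}w_i\ell_i^2\le CN^\alpha\le Ct_N$.

The averaging preserves $\lambda$, so Jensen's inequality gives $\int\langle g_N,\log g_N\rangle d\lambda\le\int\langle f_{N-1},\log f_{N-1}\rangle d\lambda$. Since $cq\le\lambda\le Cq$, Lemma 5 with $u=0$ yields

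$$
D_{N-1}(g_N)\le C\int\langle f_{N-1}-g_N,\log f_{N-1}\rangle\,d\lambda\to0 .
$$

By (10) and (13),

$$
\sup_{n\ge N}D_n(g_N)\le C\{D_{N-1}(g_N)+\bar\eta_{N-1}+t_NH_N\}\to0 .
$$

Pinsker's inequality shows that $(f_n)$ is Cauchy.

*The case $0<a\le a^*$.* The integrand in (12) equals $u'\psi(r_i)+(u-u')(r_i-1)$. By (8) and 3(a), we get $A_i(g)\le3ME_i+\mathcal H_i(g)$ and $H_N\le ME_N$. Apply the backward inequality (11) between times $n\ge n_0$ and $N-1$, with $g=f_{N-1}$. With Lemma 4(i), this gives

$$
D_n(f_{N-1})\le C\Big\{\bar\eta_n+\sum_{i>n}w_iE_i+\tau_NE_N/\ell_N^2\Big\}.
$$

Since $\tau_N\to\infty$, the Abel–Dini theorem gives $\sum w_N\ell_N^2/\tau_N=\infty$. So by (14) the last term tends to zero along a subsequence.

Write $\delta_n=C\{\bar\eta_n+\sum_{i>n}w_iE_i\}$, which tends to zero. Compare both $f_n$ and $f_{n'}$ with $f_{N-1}$ along that subsequence. Pinsker's inequality gives $\|f_n-f_{n'}\|\le\sqrt{2\delta_n}+\sqrt{2\delta_{n'}}$, so $(f_n)$ is Cauchy.

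Finally, if $a\le a^*$, Theorem 1 shows that $m^{f_\infty}$ is free of $x$. By assumption 2, so is $f_\infty$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, run (4) with $n_0=0$. For each $k$, the law of $(x_{n+j},y_{n+j})_{j=1}^k$ converges in total variation, as $n\to\infty$, to*

$$
\int\prod_{j=1}^kq(dx_j)\,m^g(y_j|x_j)\,\nu(dy_j)\ \Pi_0(dg).
$$

*If $a\le a^*$, the outcomes are independent of the covariates under this limit.*

*Proof.* Couple the $k$ pairs successively with conditionally independent draws from $q\,m_n$. The coupling fails with probability at most $\sum_{j<k}\mathbb E\|f_{n+j}-f_n\|$. Replacing $f_n$ by $f_\infty$ changes the law by at most $k\,\mathbb E\|f_n-f_\infty\|$. Both bounds vanish by bounded convergence. The last claim follows from $\Pi_0(\mathbb F_0)=1$. ∎

### 5.4 Sharpness of the Threshold

Call $f^*\in\mathbb F$ *regular* if it is positive and continuous and $|f^*(\theta|x)-f^*(\theta|x')|\le L|x-x'|$ for some $L$. Suppose the data are i.i.d. from $q\,m^*$, where $m^*=m^{f^*}$. We say the posterior is *consistent* at $f^*$ if $\Pi_n\{g:\|g-f^*\|>\epsilon\}\to0$ in probability for every $\epsilon>0$.

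**Theorem 3.** *Under the assumptions of Theorem 2, the posterior is consistent at a regular $f^*$ if and only if $a>a^*$ or $f^*\in\mathbb F_0$. The support of $\Pi_0$ is $\mathbb F$ when $a>a^*$ and is $\mathbb F_0$ when $a\le a^*$.*

*Proof.* If $a\le a^*$, then $\Pi_n(\mathbb F_0)=1$. Since $\mathbb F_0$ is closed, consistency fails at every $f^*\notin\mathbb F_0$.

In the remaining cases, either $a>a^*$ or we may take $L=0$. So

$$
L^2\sum_iw_i\ell_i^2<\infty,\qquad L^2t_N\ell_N^2\to0.\tag{16}
$$

Write $m^*_x=m^*(\cdot|x)$. Regularity gives $m_x^*\ge cm_\mu$ and $|m_x^*-m_{x'}^*|\le L|x-x'|m_\mu$. By Lemma 1, $\mathcal H_i(f^*)\le CL^2\ell_i^2$.

*Real data.* First let $\pi_i=m^*$ for all $i$. Because $\int m^*_{x'}(1/r_i-1)\,d\nu=0$,

$$
\int m_x^*(r_i-1)\,d\nu=\int m_{x'}^*\psi(r_i)\,d\nu+\int(m_x^*-m_{x'}^*)(r_i-1)\,d\nu .
$$

The last integral is at most $L|x-x'|\{B\int m_\mu\psi(r_i)d\nu\}^{1/2}$ in absolute value. It follows that $A_i(f^*)\ge cE_i-CL^2\ell_i^2$. By (10), for every $a$,

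$$
\sum_{i\le N}w_iE_i\le C\{D_0(f^*)+\bar\eta_0+L^2\tau_N\}.\tag{17}
$$

Under (16) the series converges, so Lemma 5 applies. Take $g_N=f^*$, for which $G_N\le C(H_N+L^2\ell_N^2)$, and take $u=\log f^*$. Along a subsequence,

$$
D_{N-1}(f^*)\le\int\langle f_{N-1}-f^*,\log f_{N-1}-\log f^*\rangle\,dq\to0 .
$$

A second use of (10) shows that $D_n(f^*)\to0$ almost surely along the whole sequence.

*Resampling.* Now let the first $n$ pairs be real and let the others follow (4). By (10), (13) and Pinsker's inequality,

$$
\|f_\infty-f^*\|^2\le C\Big\{D_n(f^*)+\bar\eta_n+L^2\sum_{i>n}w_i\ell_i^2\Big\}.
$$

The right side tends to zero in probability, by the real-data step, Lemma 2 and (16). Hence $\mathbb E\,\Pi_n\{g:\|g-f^*\|>\epsilon\}\to0$.

*Support.* Let $O$ be a neighborhood of a regular $f^*$ at which the posterior is consistent. For large $n$, $\Pi_n(O)>0$ with positive probability under the true law. Since $\phi>0$, the true law of the first $n$ pairs is equivalent to their law under (4). Under the latter law, $\Pi_0(O)=\mathbb E\,\Pi_n(O)>0$.

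It remains to note that regular densities are dense in $\mathbb F$, and that those free of $x$ are dense in $\mathbb F_0$. To see this, approximate in $L^1$ by positive Lipschitz functions and normalize at each $x$. Normalizing at most doubles the error. ∎

The failure for $0<a\le a^*$ occurs even though PRx learns the regression from real data, in the following averaged sense.

**Corollary 2.** *Suppose assumption 1 holds, $0<a<1/p$, and the data are i.i.d. from a regular $f^*$. Then $t_n^{-1}\sum_{i\le n}w_im_{i-1}\to m^*$ almost surely in $L^1(q\times\nu)$.*

*Proof.* By (9) and Lemma 1, the squared $L^1$ distance from $m_{i-1}$ to $m^*$ is at most $C(E_i+L^2\ell_i^2)$. Inequality (17) uses only assumption 1. Combine it with Jensen's inequality and $\tau_n/t_n\to0$. ∎

## 6 Discussion

Under predictive resampling, PRx repeatedly smooths its own output. Step $i$ moves information a distance of order $\ell_i$ at rate $w_i$, so $\tau_N$ acts as the elapsed time of a diffusion in $x$. Under our assumptions, covariate effects can survive exactly when this time stays bounded. The conditional copula update avoids the diffusion by first converting $y_i$ to its rank under the predictive at $x_i$. PRx evaluates $y_i$ under the predictive at $x$.

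A heuristic calculation suggests that the threshold is relevant to bandwidths chosen for estimation. Balancing a squared bias $\ell^4$ against a stochastic approximation variance $(n\ell^p)^{-\gamma}$ gives $a=\gamma/(4+\gamma p)$. At $\gamma=2/3$ this equals $a^*$, which is on the forgetting side. None of our theorems relies on this calculation.

Several questions remain open.

- Under 3(b) with $0<a\le a^*$, Theorem 1 forces any limit to be free of $x$, but we have not proved that the limit exists.
- For $a>a^*$, full support shows that the prior gives covariate effects positive probability. We have not shown that this probability is one.
- We have not studied contraction rates or the coverage of credible sets.
- Our results do not cover mixture kernels that themselves depend on $x$, such as the one in Lin and Tokdar's skewness regression.

## Appendix: Remaining Proofs

When $a>0$, we extend functions on $\mathcal X$ to $\mathbb R^p$ so that they are even and $2$-periodic in each coordinate. Then (3) gives

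$$
\int_{\mathcal X}k_i(x,x')F(x')\,dx'=2^{-p}\int_{[-1,1]^p}\kappa(z/\ell_i)F(x+z)\,dz.\tag{18}
$$

**Proof of Lemma 1.** In both settings $k_1$ is bounded below, so $Q_1\ge c\,q\times q$. If $a=0$, then $\rho_i=\bar\beta_1+1/i$, and the other claims are immediate.

Let $a>0$. By (18), $\bar\beta_i\asymp\ell_i^p$, which gives the bounds on $\rho_i$ and on the marginals of $Q_i$. Since the design density is Lipschitz, $\bar\beta_i=\ell_i^p\{\rho+O(\ell_i)\}$ uniformly in $x$, where $\rho(x)=2^{-p}q(x)\int\kappa$. Hence $\rho_i=\rho+O(i^{-\epsilon})$ for some $\epsilon\in(0,a)$, and

$$
\rho_i-\rho_{i-1}=(\bar\beta_i-\ell_i^p\rho_{i-1})/T_i=O(i^{-1-\epsilon}).
$$

Finally, $|\check z_j|\ge|z_j|$ in (3), so $k_i(x,x')\le\kappa\{(x-x')/\ell_i\}$. This gives the second-moment bound. ∎

**Proof of Lemma 2.** Fix $x$. Put $\xi_i=\phi(y_i|\cdot)/m_{i-1}(y_i|x)-1$ and $\bar v_i=\beta_ih(\bar S_i)$. Then $\Delta_i$ is the conditional mean of $\bar v_i\xi_i$ given the first $i-1$ pairs, and

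$$
U_i-U_{i-1}=\{\log(1+v_i\xi_i)-v_i\xi_i\}+(v_i-\bar v_i)\xi_i+(\bar v_i\xi_i-\Delta_i).\tag{19}
$$

The Sobolev space $\mathbb H=W^{s,2}(\Theta)$ embeds in $C(\Theta)$, and $\|\xi_i\|_{\mathbb H}\le CR(y_i)$. Given the past and $x_i$, the mean of $R(y_i)^2$ is at most $B$.

The $\beta_j$ are independent and lie in $[0,1]$. Therefore

$$
\mathbb E\{(S_i-\bar S_i)^2\mid\beta_i\}\le1+\bar S_i,\qquad\mathbb P(S_{i-1}<\bar S_i/2)\le e^{\bar S_i/2}\,\mathbb Ee^{-S_{i-1}}\le Ce^{-\bar S_i/8}.
$$

On $\{S_{i-1}\ge\bar S_i/2\}$ we have $h(S_i)\le Ch(\bar S_i)$ and $|h(S_i)-h(\bar S_i)|\le C(1+\bar S_i)^{-\gamma-1}|S_i-\bar S_i|$. Since $S_{i-1}$ is independent of $\beta_i$, it follows that

$$
\mathbb E(v_i^2+\bar v_i^2)\le C\bar\beta_i(1+\bar S_i)^{-2\gamma},\qquad\mathbb E|v_i-\bar v_i|\le C\bar\beta_i(1+\bar S_i)^{-\gamma-1/2}.
$$

For $\omega>1$, comparison with an integral gives $\sum_{i>n}\bar\beta_i(1+\bar S_i)^{-\omega}\le C(1+\bar S_n)^{1-\omega}$.

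Now $v_i\le\beta_i(1+\beta_i)^{-\gamma}\le2^{-\gamma}$ and $\xi_i\ge-1$. So the first term of (19) is at most $Cv_i^2R(y_i)^2$ in absolute value. The expected supremum norms of the first two terms, summed over $i>n$, are therefore at most $C(1+\bar S_n)^{1/2-\gamma}$.

The third terms are martingale differences in $\mathbb H$. Their second moments over $i>n$ sum to at most $C(1+\bar S_n)^{1-2\gamma}$. By Doob's inequality, $\mathbb E\eta_n(x)\le C(1+\bar S_n)^{1/2-\gamma}$. Integrate over $x$ and use Lemma 1. Almost sure convergence follows because $\bar\eta_n$ is nonincreasing.

Fixing the first $n_0$ pairs changes each $S_i$ by at most $n_0$. For $i>n_0$ this alters only the constants above. ∎

**Proof of Lemma 4.** Part (i) is trivial for $a=0$, so let $a>0$. Put

$$
\Omega(z)=2^{-p}\int_{[-1,1]^p}\|\Psi(x+z)-\Psi(x)\|^2dx,\qquad I_i=\int\|\Psi(x)-\Psi(x')\|^2dQ_i .
$$

By (18), $I_i\asymp\ell_i^{-p}\int_{[-1,1]^p}\kappa(z/\ell_i)\Omega(z)\,dz$. The function $\sqrt\Omega$ is even and subadditive.

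For $|z|\le\ell_N/2$, average the inequality $\Omega(z)\le2\Omega(z+z')+2\Omega(z')$ over $|z'|\le\ell_N/2$. This gives $\Omega(z)\le CI_N$. By subadditivity,

$$
\Omega(z)\le C(1+|z|/\ell_N)^2I_N\quad\text{for all }z.\tag{20}
$$

Integrating against $\ell_i^{-p}\kappa(z/\ell_i)$ proves (i).

For (ii), write $m_x=m^g(\cdot|x)$ and take $\Psi(x)=\sqrt{m_x}\in L^2(\nu)$, so that $I_N=2\mathcal H_N(g)$. Let $\zeta$ be smooth, radial and supported in the unit ball, with $\int\zeta^2=1$. Define

$$
\tilde g(\theta|x)=\int\zeta(z)^2g(\theta|x+\ell_Nz)\,dz,\qquad\tilde m_x=m^{\tilde g}(\cdot|x).
$$

This averaging preserves evenness, periodicity, continuity and integrals over $\mathcal X$. Convexity of $d_H^2$ and (20) give

$$
\int_{[-1,1]^p}d_H^2(m_{x+\ell_Nz},\tilde m_x)\,dx\le CI_N\quad\text{for }|z|\le1.\tag{21}
$$

The case $z=0$ is the first claim.

For the second claim, note that $\nabla_x\tilde m_x=-2\ell_N^{-1}\int\zeta\,\nabla\zeta\,(m_{x+\ell_Nz}-\tilde m_x)\,dz$. Factor the bracket as a difference of squares and apply Cauchy–Schwarz. Since $\int\zeta^2(\sqrt{m_{x+\ell_Nz}}+\sqrt{\tilde m_x})^2dz\le4\tilde m_x$, this gives

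$$
\big|\nabla_x\sqrt{\tilde m_x}\big|^2\le4\ell_N^{-2}\int|\nabla\zeta|^2\big(\sqrt{m_{x+\ell_Nz}}-\sqrt{\tilde m_x}\big)^2dz .
$$

By (21), $\iint|\nabla_x\sqrt{\tilde m_x}|^2\,d\nu\,dx\le CI_N/\ell_N^2$. So the function $\Omega$ associated with $\sqrt{\tilde m_x}$ is at most $C|z|^2I_N/\ell_N^2$. Integrating against $\ell_i^{-p}\kappa(z/\ell_i)$ completes the proof. ∎
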